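# Infinite Preferential Structures for Comparative Probabilistic Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A preorder on states induces a comparison of events: $A$ is at least as likely as $B$ if some injection sends each state in $B$ to a state in $A$ ranked at least as high. Harrison-Trainor, Holliday, and Icard proved that finite preorders, total or not, yield the logic $\mathsf{IP}$ of imprecise probability. On infinite preorders $\mathsf{IP}$ is unsound. We axiomatize the logic of arbitrary preorders, using a *grounded* form of the cancellation axiom. The same logic is complete for total preorders of size at most $\aleph_1$, and it is the logic of sets of lexicographic $[0,\infty]$-valued measures. The bound $\aleph_1$ is optimal, because countable total preorders have a strictly stronger logic, which we also axiomatize. Consistency in each new logic is NP-complete. Our completeness theorems concern single formulas, and we show that no finitary system is strongly complete for these classes of preorders.

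## Introduction

An agent who can rank individual possibilities may wish to compare whole events, that is, to make judgments $\varphi\succsim\psi$, read "$\varphi$ is at least as likely as $\psi$." Holliday and Icard (2013) proposed accepting such a judgment when the $\psi$-states can be matched one-to-one with $\varphi$-states that rank at least as high. This proposal makes sense for any preorder. The closest earlier results cover three special cases:

- **Finite preorders.** Here the logic is the logic $\mathsf{IP}$ of sets of probability measures, whether or not the preorder is required to be total (Harrison-Trainor, Holliday, and Icard 2017).
- **Noetherian preorders.** $\mathsf{IP}$ remains sound if there is no infinite weakly ascending sequence of distinct states (Harrison-Trainor, Holliday, and Icard 2017; 2018).
- **Preorders in which all states are tied.** Here one is comparing cardinalities. The logic has been axiomatized with the axiom of choice (Ding, Harrison-Trainor, and Holliday 2020) and without it (Harrison-Trainor and Kulshreshtha 2022).

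Which principles survive when the preorder is unrestricted? As we will see, none of the logics just listed is sound in that generality.

We answer the question with a logic $\mathsf{GC}$ of *grounded cancellation*, and thereby extend both halves of the 2017 theorem to state spaces of every size. The logic $\mathsf{GC}$ is sound and complete for all preorders and also for all total preorders. It has a measure semantics as well, in which measures may be infinite and are consulted lexicographically. Countable total preorders are exceptional. Their logic $\mathsf{GC}^+$, which we also axiomatize, lies strictly between $\mathsf{GC}$ and $\mathsf{IP}$. Consistency in both new logics is NP-complete, as it is in $\mathsf{IP}$.

We work in ZFC. "Countable" includes finite, and a logic is *complete* for a class of models if it proves every formula valid over that class.

## Language

Fix a countably infinite set $\mathsf{Prop}$ of variables. Formulas are generated by
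$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid(\varphi\succsim\varphi)\qquad(p\in\mathsf{Prop}).$$
The other Boolean connectives and constants are abbreviations. We call $\varphi\succsim\psi$ a *comparison*, and we write $\Box\varphi$ for $\bot\succsim\neg\varphi$.

## Preferential Semantics

We use the models and semantics of Harrison-Trainor, Holliday, and Icard (2017).

**Definition 1.** A *preferential model* $\langle W,\succeq,V\rangle$ consists of a set $W$, a preorder $\succeq$ on a nonempty set $W_\succeq\subseteq W$, and a valuation $V\colon\mathsf{Prop}\to\wp(W)$. It is *total* if any two states of $W_\succeq$ are comparable. Its *size* is $|W|$.

We say that $y$ is *above* $x$ if $y\succeq x$. A *cluster* is a set of states each of which is above all the others. A set is *Noetherian* if it contains no infinite sequence $x_0\preceq x_1\preceq\cdots$ of distinct states. A map $h$ is *inflationary* if $h(x)\succeq x$ throughout its domain. We write $X\trianglerighteq Y$ if there is an inflationary injection from $Y$ into $X$.

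**Definition 2 (Inflationary injection semantics).** Variables and Boolean connectives are evaluated at states in the usual way. A comparison $\varphi\succsim\psi$ is true at a state iff $[\![\varphi]\!]\trianglerighteq[\![\psi]\!]$, where $[\![\chi]\!]$ is the set of states in $W_\succeq$ at which $\chi$ is true. A formula is *valid* over a class if it is true at all states of all models in the class.

Thus $\Box\varphi$ says that $\varphi$ holds throughout $W_\succeq$.

**Theorem 1 (Harrison-Trainor, Holliday, and Icard 2017).** The finite preferential models validate exactly the theorems of $\mathsf{IP}$, and so do the finite total models.

The following example shows what changes in infinite models. From now on, $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ denote the four pairwise incompatible formulas $p\wedge q$, $p\wedge\neg q$, $\neg p\wedge q$, $\neg p\wedge\neg q$.

**Example 1.** Place a strictly descending sequence $x_0\succ x_1\succ\cdots$ of $\mathsf a$-states strictly above a countable cluster consisting of infinitely many $\mathsf b$-states and infinitely many $\mathsf c$-states. Then $\mathsf a\succsim\mathsf b$ and $\mathsf b\succsim(\mathsf b\vee\mathsf c)$ are true. However, an inflationary injection defined on all the $x_i$ must fix each of them, by induction on $i$. Hence $\mathsf a\succsim(\mathsf a\vee\mathsf c)$ is false. This countable total model therefore refutes both
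$$(\mathsf b\succsim(\mathsf b\vee\mathsf c))\to(\bot\succsim\mathsf c)\tag{1}$$
and
$$\big((\mathsf a\succsim\mathsf b)\wedge(\mathsf b\succsim(\mathsf b\vee\mathsf c))\big)\to(\mathsf a\succsim(\mathsf a\vee\mathsf c)).\tag{2}$$
Formula (1) is valid in finite models, so it belongs to $\mathsf{IP}$. Formula (2) is valid for cardinality comparison, even without choice, since the copy of $\mathsf b$ inside $\mathsf a$ can absorb $\mathsf c$.

## Probabilistic Semantics

The logic $\mathsf{IP}$ is sound and complete for the semantics in which a comparison must be accepted by every member of a set of probability measures (Alon and Heifetz 2014). To match infinite preorders, we combine two known generalizations of probability: lexicographic sequences of measures (Blume, Brandenburger, and Dekel 1991), and measures with the value $\infty$, which Harrison-Trainor and Kulshreshtha (2022) use for cardinality comparison.

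A *measure* will be a finitely additive map $\mu\colon\wp(W)\to[0,\infty]$ with $\mu(\varnothing)=0$. It *ties* the pair $(X,Y)$ if $\mu(X)=\mu(Y)<\infty$. A finite sequence of measures *accepts* $(X,Y)$ if either all its members tie $(X,Y)$, or the first member $\mu$ that does not tie $(X,Y)$ has $\mu(X)\ge\mu(Y)$. In particular, a measure with $\mu(X)=\infty$ settles an undecided comparison in favor of $X$.

**Definition 3.** A *lexicographic multi-measure model* $\langle W,\mathcal P,V\rangle$ consists of a set $W$, a valuation $V$, and a nonempty set $\mathcal P$ of finite sequences of measures on $W$, each containing a nonzero measure. A comparison $\varphi\succsim\psi$ is true iff every sequence in $\mathcal P$ accepts $([\![\varphi]\!],[\![\psi]\!])$, where extensions are now taken in $W$.

In these models $\Box\varphi$ says that $[\![\neg\varphi]\!]$ is null for every measure that occurs.

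## Logical Systems $\mathsf{GC}$ and $\mathsf{GC}^+$

We identify sets with their indicator functions. The main axiom of $\mathsf{IP}$ is generalized finite cancellation (Ríos Insua 1992; Alon and Lehrer 2014). It infers $A\succsim B$ from premises $E_i\succsim F_i$ whenever $k(A-B)=\sum_i(E_i-F_i)$ for some $k\ge1$. We will require in addition that the left side of each premise be covered by $A$ and the right sides of earlier premises. For countable total models we also need a version with several alternative conclusions. The next definition covers both.

**Definition 4.** Consider pairs of subsets of some set: *premises* $(E_1,F_1),\dots,(E_n,F_n)$ and *targets* $(A_1,B_1),\dots,(A_m,B_m)$, where $n\ge0$ and $m\ge1$. A *residue for target $j$* is an expression
$$r=k(A_j-B_j)-\sum_{i=1}^n x_i(E_i-F_i)$$
with integers $k\ge1$ and $x_i\ge0$. It *uses* premise $i$ if $x_i>0$.

A list $r_1,\dots,r_\ell$ of residues, with $\ell\ge m$, is *admissible* if $r_j$ is a residue for target $j$ for each $j\le m$, and every premise is used by some member of the list. An admissible list is a *certificate* if the following hold at every point:

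- **(C1)** $E_i\le A_1+\dots+A_m+F_1+\dots+F_{i-1}$ for all $i$;
- **(C2)** $r_1,\dots,r_m$ are nonnegative;
- **(C3)** the first nonzero value among $r_1,\dots,r_\ell$, if there is one, is positive.

Once the coefficients are fixed, whether (C1)–(C3) hold at a point depends only on which of the sets contain it. So if formulas $\varphi_i,\psi_i,\alpha_j,\beta_j$ take the places of $E_i,F_i,A_j,B_j$, the conditions are expressed by a Boolean combination $\Gamma$ of those formulas, namely the disjunction of the truth-value patterns that meet them. Each admissible list of length $\ell$ thus gives a schema
$$\Big[\bigwedge_{i\le n}(\varphi_i\succsim\psi_i)\wedge\Box\Gamma\Big]\to\bigvee_{j\le m}(\alpha_j\succsim\beta_j).\tag{$\mathbf G_\ell$}$$

**Definition 5.** The logic $\mathsf{GC}$ has the rules of modus ponens and necessitation (from $\varphi$ infer $\Box\varphi$). Its axioms are the propositional tautologies, all instances of $(\mathbf G_1)$, and all instances of:

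- **(N)** $\neg(\bot\succsim\top)$;
- **(J1)** $(\varphi\succsim\psi)\to\Box(\varphi\succsim\psi)$;
- **(J2)** $\neg(\varphi\succsim\psi)\to\Box\neg(\varphi\succsim\psi)$.

The logic $\mathsf{GC}^+$ has in addition all instances of $(\mathbf G_\ell)$, for every $\ell$.

Spelled out, $(\mathbf G_1)$ infers $A\succsim B$ from the premises $E_i\succsim F_i$ provided that, for some positive integers $k,x_1,\dots,x_n$,
$$k(A-B)\ge\sum_i x_i(E_i-F_i)\quad\text{and}\quad E_i\subseteq A\cup F_1\cup\dots\cup F_{i-1}\ \text{ for all }i.$$
These two conditions are modeled on the state equation and the firing-order condition that characterize limit reachability in continuous Petri nets (see Fraca and Haddad 2015).

We will need a syntactic version of the normal form used by Harrison-Trainor, Holliday, and Icard (2017). Given a formula $\theta$, let $\sigma$ assign $\top$ or $\bot$ to each comparison occurring in it. For a subformula $\chi$, let $\chi^\sigma$ be the result of replacing the outermost comparisons in $\chi$ by their values. Let $\delta_\sigma$ be the conjunction of:

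- $\theta^\sigma$ and $\neg(\bot\succsim\top)$;
- for each comparison $\varphi\succsim\psi$ in $\theta$, the formula $\varphi^\sigma\succsim\psi^\sigma$ if its value is $\top$, and $\neg(\varphi^\sigma\succsim\psi^\sigma)$ otherwise.

The formula $\delta_\sigma$ contains no nested comparisons.

**Lemma 1.** $\mathsf{GC}$ proves $\theta\leftrightarrow\bigvee_\sigma\delta_\sigma$.

*Proof.* We use $(\mathbf G_1)$ three times, with all coefficients equal to 1. First, with premises $\Box(\varphi\to\psi)$ and $\Box\varphi$ and target $\Box\psi$, the formula $\Gamma$ is a tautology. So $\Box$ is a normal modality. Second, with premises $\varphi\succsim\psi$ and $\psi\succsim\chi$ and target $\varphi\succsim\chi$, it is again a tautology. So $\succsim$ is provably transitive. Third, with no premises we obtain $\Box(\psi\to\varphi)\to(\varphi\succsim\psi)$. Together these give
$$\big(\Box(\varphi\leftrightarrow\varphi')\wedge\Box(\psi\leftrightarrow\psi')\big)\to\big((\varphi\succsim\psi)\leftrightarrow(\varphi'\succsim\psi')\big).$$

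Let $\kappa_\sigma$ state that each comparison in $\theta$ has the value given by $\sigma$. If the comparisons inside $\varphi$ and $\psi$ have these values, then (J1), (J2), and normality yield $\Box(\varphi\leftrightarrow\varphi^\sigma)$ and $\Box(\psi\leftrightarrow\psi^\sigma)$. Hence $\varphi\succsim\psi$ is equivalent to $\varphi^\sigma\succsim\psi^\sigma$ under that assumption. Working outward from the innermost comparisons, we find that $\theta\wedge\kappa_\sigma$ is provably equivalent to $\delta_\sigma$. Finally, $\bigvee_\sigma\kappa_\sigma$ is a tautology. ∎

## Main Result

**Theorem 2.**

1. $\mathsf{GC}$ is sound and complete for the class of all preferential models under the inflationary injection semantics. It is also complete for the countable models, and for the total models of size at most $\aleph_1$.
2. $\mathsf{GC}^+$ is sound and complete for the countable total models under that semantics.
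3. $\mathsf{GC}$ is sound and complete for lexicographic multi-measure models.
4. $\mathsf{GC}\subsetneq\mathsf{GC}^+\subsetneq\mathsf{IP}$. Hence neither size bound in part 1 can be lowered.

With Theorem 1 supplying the first column, we obtain the following table of logics.

| | finite | countable | size $\le\kappa$, for any $\kappa\ge\aleph_1$ | any size |
|---|---|---|---|---|
| all preorders | $\mathsf{IP}$ | $\mathsf{GC}$ | $\mathsf{GC}$ | $\mathsf{GC}$ |
| total preorders | $\mathsf{IP}$ | $\mathsf{GC}^+$ | $\mathsf{GC}$ | $\mathsf{GC}$ |

The next section establishes soundness. The one after it establishes completeness and part 4.

## Soundness of $\mathsf{GC}$ and $\mathsf{GC}^+$

Fix a preordered set. A *bag* is a function $X$ from its states to $\mathbb N$. We view $X$ as a set with $X(w)$ copies of each state $w$, ordered as the underlying states are, and we view a sum of bags as a disjoint union. The relation $\trianglerighteq$ extends to bags. It is transitive, it is preserved by sums, and it holds whenever $X\ge Y$ pointwise.

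We use the theorem of Hall (1948): a family of finite sets has a system of distinct representatives if, for each finite $s$, any $s$ of its members together contain at least $s$ elements.

**Lemma 2.** If $k\ge1$ and $kX\trianglerighteq kY$, then $X\trianglerighteq Y$.

*Proof.* Join $y\in Y$ to $x\in X$ if the given injection sends one of the $k$ copies of $y$ to one of the $k$ copies of $x$. Each $y$ has at most $k$ neighbors, all above it. Any $s$ points of $Y$ have $ks$ copies, hence at least $s$ neighbors. Now apply Hall's theorem. ∎

The next proof follows the orbits of an injection. This is a classical device, also used for the cancellation laws of Harrison-Trainor and Kulshreshtha (2022).

**Lemma 3.** Suppose $X+C\trianglerighteq Y+C$. Then $X\trianglerighteq Y$ if either (a) the support of $C$ is Noetherian, or (b) $C\le kX$ for some $k\ge1$.

*Proof.* Treat $X,Y,C$ as disjoint, and let $h\colon Y+C\to X+C$ be an inflationary injection. From each $y\in Y$, follow the path $y,h(y),h^2(y),\dots$ until it reaches $X$, if it ever does. Since $h$ is injective and its range avoids $Y$, these paths are disjoint and have no repetitions.

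Let $Y_1$ consist of the points of $Y$ whose paths reach $X$, and let $Y_2$ consist of the rest. Then $X\trianglerighteq Y_1$. Applying $h$ along the infinite paths and fixing the other points of $C$ shows that $C\trianglerighteq C+Y_2$.

In case (a) there are no infinite paths, since each state has only finitely many copies. So $Y=Y_1$. In case (b), adding $kX-C$ gives $kX\trianglerighteq kX+Y_2$, and iterating gives $kX\trianglerighteq kX+kY_2$. By Lemma 2, $X\trianglerighteq X+Y_2\trianglerighteq Y_1+Y_2=Y$. ∎

**Theorem 3.** $\mathsf{GC}$ is sound for all preferential models and for all lexicographic multi-measure models.

*Proof.* In both semantics the rules preserve validity and (N) holds. The axioms (J1) and (J2) hold because the truth of a comparison does not depend on the state. It remains to check $(\mathbf G_1)$. Suppose its antecedent is true, and let $E_i,F_i,A,B$ be the extensions of the formulas involved. Note that every $x_i$ is positive.

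*Preferential models.* Put $\varepsilon=1/(2k)$ and $S_i=A\cup F_1\cup\dots\cup F_i$. Define
$$X_0=A,\qquad X_i=X_{i-1}-\varepsilon^iE_i+\varepsilon^iF_i.$$
By induction, $X_i\ge\varepsilon^iS_i$. Indeed, $E_i\subseteq S_{i-1}$ by (C1), so
$$X_{i-1}-\varepsilon^iE_i\ge(\varepsilon^{i-1}-\varepsilon^i)S_{i-1}\ge\varepsilon^iS_{i-1}.$$
Let $c=(2k)^{n+1}$. The bag $cX_i$ is obtained from the bag $cX_{i-1}$ by exchanging $c\varepsilon^i$ copies of $E_i$ for as many copies of $F_i$. Hence $cA\trianglerighteq cX_1\trianglerighteq\dots\trianglerighteq cX_n$.

The numbers $y_i=c(x_i/k-\varepsilon^i)$ are nonnegative integers. With $C=\sum_i y_iF_i$, condition (C2) gives
$$cX_n+C\ \ge\ cB+\sum_i y_iE_i\ \trianglerighteq\ cB+C.$$
Since $cX_n\ge S_n$, Lemma 3(b) applies and yields $cX_n\trianglerighteq cB$. Thus $cA\trianglerighteq cB$, and $A\trianglerighteq B$ by Lemma 2.

*Lexicographic models.* Fix a sequence in $\mathcal P$. Conditions (C1) and (C2) hold outside a set that is null for all its measures. If every measure in the sequence ties the target and all the premises, then the target is accepted. Otherwise, let $\mu$ be the first measure that does not.

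If $\mu(A)=\infty$, the target is accepted, so suppose $\mu(A)<\infty$. Since the premises are accepted, $\mu(F_i)\le\mu(E_i)$ for all $i$. By (C1) and induction on $i$, all these values are finite. By (C2),
$$k\mu(B)+\sum_i x_i\big(\mu(E_i)-\mu(F_i)\big)\le k\mu(A).$$
Hence $\mu(B)\le\mu(A)$. Equality would force $\mu$ to tie the target and every premise. So $\mu(B)<\mu(A)$, and the target is accepted. ∎

For countable total models we need one more notion. A pair $(X,Y)$ is *rich in* a preordered set $P$ if some inflationary injection $Y\cap P\to X\cap P$ omits infinitely many points of $X\cap P$ from its range. The omitted points can then accommodate any countable set of states lying below all of $P$.

**Theorem 4.** $\mathsf{GC}^+$ is sound for countable total models.

*Proof.* Suppose that an instance of $(\mathbf G_\ell)$ fails in such a model. We then have a certificate on $W_\succeq$ such that $E_i\trianglerighteq F_i$ for every $i$, but $A_j\trianglerighteq B_j$ for no $j$.

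Let $S=\bigcup_jA_j\cup\bigcup_iF_i$. It includes every $E_i$ by (C1), and hence every $B_j$ by (C2). Let $D$ be the set of states that begin an infinite weakly ascending sequence of distinct states of $S$, and let $U=S\setminus D$. Then $U$ is Noetherian and $D$ is downward closed in $S$. By totality, every state in $U$ is strictly above every state in $D$. In particular, the premises remain true when restricted to $U$.

*Step 1: every target holds when restricted to $U$, but none is rich in $U$.* Restrict all sets to $U$. For the coefficients of $r_j$, condition (C2) gives
$$kA_j+\sum_i x_iF_i\ \ge\ kB_j+\sum_i x_iE_i\ \trianglerighteq\ kB_j+\sum_i x_iF_i.$$
Lemmas 3(a) and 2 give $A_j\cap U\trianglerighteq B_j\cap U$. If the target were rich in $U$, we could send the countable set $B_j\cap D$ into the omitted points, and the target would be true in the model. Since the targets are false, we also have $D\ne\varnothing$.

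*Step 2: no premise is rich in $U$.* Again restrict everything to $U$. We show, by induction along the list, that each residue has finite support and uses no rich premise. This suffices because every premise is used.

Let $r=k(A-B)-\sum_i x_i(E_i-F_i)$ be the next residue, with positive and negative parts $r^+$ and $r^-$. By (C3) and the inductive hypothesis, $r^-$ is a finite bag. We have
$$kA+r^-+\sum_i x_iF_i=kB+r^++\sum_i x_iE_i.$$
Suppose that $r^+$ is infinite or that $r$ uses a rich premise. Adjoin a countably infinite set $L$ of new states strictly below $U$. Then $r^++\sum_i x_iE_i\trianglerighteq kL+\sum_i x_iF_i$. So Lemma 3(a) provides an inflationary injection
$$h\colon kB+kL\to kA+r^-.$$
Step 1 provides an inflationary injection $g\colon kB\to kA$.

From each point of $kL$, iterate the partial injection $g^{-1}h$ for as long as it is defined. Its range lies in $kB$, so the resulting paths are disjoint. Discard the finitely many paths whose last point is sent by $h$ into $r^-$. Now use $h$ on the retained paths and $g$ on all other points of $kB$. This map is injective: if $y$ lies on a retained path and $h(y)=g(z)$, then $z$ is the next point of that path, so $g$ is not used at $z$.

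It follows that $kA\trianglerighteq kB+kL'$ for a cofinite $L'\subseteq L$. By Lemma 2, $A\trianglerighteq B+L'$. So the target $(A,B)$ is rich in $U$, contrary to Step 1.

*Step 3: the contradiction.* Call $X\subseteq S$ *large* if every state of $D$ has infinitely many states of $X\cap D$ above it. The set $S$ is large. By totality, the union of two sets that are not large is not large: take the higher of the two witnessing states.

No $A_j$ is large. Otherwise we could enumerate $B_j\cap D$ and send each state to an unused state of $A_j\cap D$ above it. Together with Step 1, this would make target $j$ true.

If $E_i$ is not large, then neither is $F_i$. To see this, let $x\in D$ have only finitely many states of $E_i\cap D$ above it, and fix an inflationary injection $F_i\to E_i$. If infinitely many states of $F_i\cap D$ were above $x$, all but finitely many of them would be sent into $U$. The restriction of the injection to $F_i\cap U$ would then show that premise $i$ is rich in $U$, contrary to Step 2.

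By (C1) and induction on $i$, no $E_i$ or $F_i$ is large. Hence $S$ is not large, a contradiction. ∎

## Completeness of $\mathsf{GC}$ and $\mathsf{GC}^+$

We build total preorders from the top down, settling one comparison at each step. If the construction cannot continue, linear duality will produce a certificate. For a single target, the alternation between linear constraints and closure under premises is adapted from the reachability algorithm of Fraca and Haddad (2015).

Let $\Omega$ be a finite set, and let $T$ and $N$ be sets of pairs of subsets of $\Omega$. We want to make each $t=(E_t,F_t)\in T$ true and each $u=(A_u,B_u)\in N$ false. We also write $t$ and $u$ for the vectors $E_t-F_t$ and $A_u-B_u$. A *weight* is a function $\mu\colon\Omega\to\mathbb N$, extended additively to sets. It *respects* $T$ if $\mu\cdot t\ge0$ for all $t\in T$.

**Definition 6.** When $N\neq\varnothing$, a *move* from $(T,N)$ is one of the following.

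- **(M1)** Choose a weight $\mu$ respecting $T$ and a pair $u\in N$ with $\mu\cdot u<0$. Delete $u$ from $N$.
- **(M2)** Choose $Z\subseteq\Omega$ and $t_0\in T$ such that $Z$ meets $E_{t_0}$, misses $A_u$ for every $u\in N$, and meets $E_t$ whenever it meets $F_t$ for $t\in T$. Delete $t_0$ from $T$.
- **(M3)** Choose $t_0\in T$ and weights $\mu_u$ for $u\in N$, all with the same support and all respecting $T$, such that $\mu_u\cdot u\le0$ and $\mu_u\cdot t_0>0$ for every $u\in N$. Delete $t_0$ from $T$.

A *solution* of $(T,N)$ is a sequence of successive moves that empties $N$.

We use the following strict complementarity theorem. Inequalities between vectors are read coordinatewise.

**Lemma 4 (Tucker 1956).** For every integer matrix $M$ there are nonnegative integer vectors $\mu$ and $x$ such that
$$M\mu\ge0,\qquad M^{\mathsf T}x\le0,\qquad x+M\mu>0,\qquad \mu-M^{\mathsf T}x>0.$$

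The theorem is usually stated over the reals. The integer form follows because the system is homogeneous with rational coefficients.

**Lemma 5.** Suppose that $N\ne\varnothing$ and no move from $(T,N)$ is possible. Then there is a certificate with premises $T$, suitably ordered, and targets $N$. If $|N|=1$, there is one of length 1.

*Proof.* Start with $S=\bigcup_uA_u$. As long as some unlisted $t\in T$ has $E_t\subseteq S$, list $t$ and add $F_t$ to $S$. If some $t_0$ remained unlisted at the end, then $Z=\Omega\setminus S$ would permit (M2). So this process orders all of $T$ in accordance with (C1).

Since (M1) is impossible, every $\mu\ge0$ respecting $T$ has $\mu\cdot u\ge0$ for each $u\in N$. By Farkas' lemma, $u$ is the sum of a nonnegative vector and a nonnegative rational combination of $T$. Clearing denominators gives a residue $r_u\ge0$ for $u$.

Now take any $Z\subseteq\Omega$ and $u\in N$. Apply Lemma 4 to the matrix whose rows are $-u$ and the vectors $t\in T$, all restricted to $Z$. We obtain a weight $\mu_u$ vanishing outside $Z$, and an expression $s_u=yu-\sum_tx_tt$ with nonnegative integer coefficients, such that:

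- (i) $\mu_u$ respects $T$, and $\mu_u\cdot u\le0$;
- (ii) $s_u\ge0$ and $\mu_u+s_u>0$ on $Z$;
- (iii) $x_t>0$ whenever $\mu_u\cdot t=0$.

Note that $r_u+s_u$ is a residue for $u$.

If $N=\{u\}$, take $Z=\Omega$. Since (M3) is impossible, $\mu_u\cdot t=0$ for all $t\in T$. So $r_u+s_u$ is nonnegative and uses every premise. It is a certificate of length 1.

In general, consider the finite lists of residues that begin with all the $r_u$ and satisfy (C3). Choose one whose set $Z$ of common zeros is as small as possible, and obtain $\mu_u$ and $s_u$ for this $Z$. By (ii), appending $r_u+s_u$ preserves (C3). By minimality, $s_u$ must therefore vanish on $Z$. By (ii) again, every $\mu_u$ has support exactly $Z$.

Since (M3) is impossible, each $t\in T$ has $\mu_u\cdot t=0$ for some $u$. By (iii), the residue $r_u+s_u$ then uses $t$. Appending all the residues $r_u+s_u$, which vanish on $Z$, gives a certificate. ∎

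Next we turn solutions into preorders. A *colored preorder* is a preordered set $P$ with a map to $\Omega$. For $X\subseteq\Omega$, an *$X$-point* is a point whose color is in $X$. We say that $P$ *satisfies* $(X,Y)$ if there is an inflationary injection from its $Y$-points into its $X$-points. Richness is understood in the same way. We write $P/Q$ for the result of placing all of $P$ strictly above a disjoint copy of $Q$.

To keep track of spare points we use a simple relative of the margin functions of transversal theory (Nash-Williams 1978). For an integer $c$, say that $(A,B)$ has *slack at most $c$* in $P$ if the following holds for every $d\in\mathbb N$: any inflationary injection into the $A$-points that is defined on all but $d$ of the $B$-points omits at most $d+c$ of the $A$-points. If $c<0$, this implies that $P$ does not satisfy $(A,B)$.

**Lemma 6.** If $(T,N)$ has a solution, then some countable total colored preorder satisfies every pair in $T$ and no pair in $N$.

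*Proof.* First we show that slack adds. Suppose $(A,B)$ has slack at most $c_1$ in $P$ and at most $c_2$ in $Q$. Take a partial inflationary injection from the $B$-points to the $A$-points of $P/Q$. Say that it is undefined at $d_1,d_2<\infty$ of the $B$-points and omits $o_1,o_2$ of the $A$-points, in $P$ and $Q$ respectively. Say also that it sends $e$ points of $Q$ into $P$.

Its restriction to $P$ shows that $o_1+e\le d_1+c_1$, so $e$ is finite. Its part within $Q$ shows that $o_2\le d_2+e+c_2$. Adding these inequalities, we see that the slack in $P/Q$ is at most $c_1+c_2$.

We now follow the solution, starting with $P=\varnothing$. At each move we replace $P$ by $P/Q$ for a countable total block $Q$. We maintain three conditions:

- (a) $P$ satisfies every pair in $T$, and the pairs deleted from $T$ are rich in $P$;
- (b) $P$ satisfies no pair deleted from $N$;
- (c) every pair remaining in $N$ has slack at most some integer in $P$.

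A pair that is rich in $P$ is rich in $P/Q$, since $Q$ is countable and we can split the omitted points into two infinite sets. A pair that fails in $P$ fails in $P/Q$, since inflationary maps send $P$ into $P$. So only the pairs not yet deleted need attention. Also, a pair that is satisfied in $P$ and satisfied (or rich) in $Q$ is satisfied (or rich) in $P/Q$.

*Move (M1).* Let $u$ have slack at most $c$ in $P$, and choose an integer $k>\max(c,0)$. Let $Q$ be a finite cluster with $k\mu(a)$ points of each color $a$. It satisfies the remaining pairs of $T$. Each remaining $u'\in N$ has slack at most $k\mu\cdot u'$ in $Q$. In particular, $u$ has slack at most $c-k<0$ in $P/Q$, so it fails there.

*Move (M2).* Let $Q$ be a cluster with $\aleph_0$ points of each color in $Z$ and no other points. For each remaining $t\in T$, either $t$ is rich in $Q$ or there are no $F_t$-points in $Q$. The pair $t_0$ is rich in $Q$. Each remaining $u\in N$ has slack at most 0 in $Q$, since there are no $A_u$-points.

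*Move (M3).* Let $u_1,u_2,\dots$ list each remaining member of $N$ infinitely often. Because the weights have the same support, we can choose integers $c_s\ge s$ so that the weights $\nu_s=c_s\mu_{u_s}$ increase pointwise. Put $\nu_0=0$. Let $Q$ be a strictly descending sequence of finite clusters, where level $s$ has $\nu_s(a)-\nu_{s-1}(a)$ points of color $a$. The first $s$ levels then contain exactly $\nu_s(X)$ many $X$-points.

For a remaining $t\in T$ we have $\nu_s\cdot t\ge0$ for all $s$. So, working down the levels, we can match each $F_t$-point to an unused $E_t$-point above it. Since $\nu_s\cdot t_0\ge s$, for $t_0$ we can also set aside one further $E_{t_0}$-point at each stage. Hence $t_0$ is rich in $Q$.

Finally, let $u\in N$ be a remaining pair. Take an inflationary injection into the $A_u$-points of $Q$ that is defined on all but $d$ of its $B_u$-points. It maps the first $s$ levels into themselves, so it omits at most $\nu_s\cdot u+d$ of the $A_u$-points in those levels. Since $\nu_s\cdot u\le0$ for infinitely many $s$, it omits at most $d$ of them altogether. So $u$ has slack at most 0 in $Q$.

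In each case (a)–(c) are preserved. At the end, (a) and (b) give the lemma. ∎

For $\mathsf{GC}$ we will obtain a separate preorder for each pair in $N$, and these must be combined. In the finite case, Harrison-Trainor, Holliday, and Icard (2017) achieve totality by stacking blocks of rapidly growing size. For infinite blocks we use stationary sets, whose role as obstructions to matchings is well known (Aharoni, Nash-Williams, and Shelah 1983).

We need two standard facts (Jech 2003, Chapter 8). First, $\omega_1$ can be partitioned into any positive finite number of stationary sets. Second, by Fodor's lemma, a function $\rho$ on a stationary subset of $\omega_1$ with $\rho(\xi)<\xi$ for all $\xi$ is constant on an uncountable set.

**Lemma 7.** Let $P_1,\dots,P_m$ be countable total colored preorders, with $m\ge1$. There are a countable colored preorder and a total colored preorder of size at most $\aleph_1$, each of which satisfies exactly the pairs satisfied by all the $P_j$.

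*Proof.* For the first, take the disjoint union of the $P_j$, with different components incomparable.

For the second, partition $\omega_1$ into stationary sets $S_1,\dots,S_m$. For $\xi\in S_j$, let $Q_\xi$ be a copy of $P_j$. Form $Q$ by placing $Q_\xi$ strictly above $Q_\eta$ whenever $\xi<\eta$. A pair satisfied by every $P_j$ is satisfied by $Q$, block by block.

Conversely, suppose that $h$ witnesses $(X,Y)$ in $Q$, but $P_j$ does not satisfy $(X,Y)$. For each $\xi\in S_j$, the map $h$ must send some $Y$-point of $Q_\xi$ out of its block, hence into a block $Q_{\rho(\xi)}$ with $\rho(\xi)<\xi$. By Fodor's lemma, $h$ sends uncountably many points into one countable block. This contradicts injectivity. ∎

**Theorem 5.** Every $\mathsf{GC}^+$-consistent formula is satisfied in a countable total model. Every $\mathsf{GC}$-consistent formula is satisfied in a countable preferential model, in a total model of size at most $\aleph_1$, and in a lexicographic multi-measure model.

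*Proof.* Let $\theta$ be consistent in the logic concerned. By Lemma 1, some $\delta_\sigma$ is consistent, and by soundness it suffices to satisfy $\delta_\sigma$.

Let $\Omega$ be the set of truth assignments to the variables of $\delta_\sigma$, and identify comparison-free formulas with subsets of $\Omega$. The unnegated comparisons in $\delta_\sigma$ form a set $T$ of pairs. The negated ones form a set $N$, which contains $(\varnothing,\Omega)$. By consistency, some $a_0\in\Omega$ satisfies $\theta^\sigma$.

Suppose a colored preorder $P$ satisfies all of $T$ and none of $N$. Then $P$ is nonempty, since it refutes $(\varnothing,\Omega)$. Take $W_\succeq=P$, add one state of color $a_0$ outside $W_\succeq$, and read the valuation off the colors. The added state satisfies $\delta_\sigma$.

If subsets $T'\subseteq T$ and $N'\subseteq N$ have a certificate of length $\ell$, then the corresponding formula $\Gamma$ is a tautology. Necessitation and $(\mathbf G_\ell)$ then prove $\neg\delta_\sigma$.

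For $\mathsf{GC}^+$, it follows that no such certificate exists. By Lemma 5, we can keep making moves from $(T,N)$ until $N$ is empty. The process terminates because each move deletes a pair. Lemma 6 now gives the model.

For $\mathsf{GC}$, no such certificate of length 1 exists. By the same reasoning, $(T,\{u\})$ has a solution for each $u\in N$. Lemmas 6 and 7 give the two preferential models.

For the lexicographic model, take $W=\Omega$ with its natural valuation, and convert the solution of each $(T,\{u\})$ into a sequence of measures. A move (M1) or (M3) contributes its weight. A move (M2) contributes the measure that is $\infty$ on sets meeting $Z$ and 0 on all other sets.

For $t\in T$, each measure contributed by a move made while $t$ is present has $\mu(E_t)\ge\mu(F_t)$. The measure of the move that deletes $t$, if there is one, does not tie $t$. So the sequence accepts $t$. On the other hand, every measure in the sequence has $\mu(A_u)<\infty$ and $\mu(A_u)\le\mu(B_u)$, and for the last measure this inequality is strict. So the sequence does not accept $u$. Taking $\mathcal P$ to be the set of these sequences makes $\delta_\sigma$ true at $a_0$. ∎

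Theorems 3–5 prove parts 1–3 of Theorem 2. The next result proves part 4 and shows that our completeness theorems for preorders cannot be extended to arbitrary sets of premises.

**Theorem 6.** We have $\mathsf{GC}\subsetneq\mathsf{GC}^+\subsetneq\mathsf{IP}$. Furthermore, there is a set of formulas with no preferential model, each finite subset of which has a finite total model. Hence no finitary system is sound and strongly complete for any class of preferential models that includes the finite total ones.

*Proof.* The first inclusion holds by definition, and the second follows from Theorems 1 and 4. The second is strict by formula (1) of Example 1. For the strictness of the first, consider
$$\big((\mathsf a\succsim(\mathsf a\vee\mathsf b))\wedge(\mathsf c\succsim(\mathsf c\vee\mathsf d))\big)\to\big((\mathsf a\succsim\mathsf d)\vee(\mathsf c\succsim\mathsf b)\big).\tag{3}$$
This fails in a model with two incomparable clusters, one with $\aleph_0$ states of each of the types $\mathsf a,\mathsf b$, and the other with $\aleph_0$ states of each of the types $\mathsf c,\mathsf d$. So (3) is not in $\mathsf{GC}$.

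Now suppose its antecedent holds in a countable total model. Iterating the witnessing injections shows that each $\mathsf b$-state has infinitely many $\mathsf a$-states above it, and each $\mathsf d$-state has infinitely many $\mathsf c$-states above it. By totality, either every $\mathsf d$-state is below some $\mathsf b$-state, or every $\mathsf b$-state is below some $\mathsf d$-state. Choosing images one at a time gives $\mathsf a\succsim\mathsf d$ in the first case and $\mathsf c\succsim\mathsf b$ in the second. So (3) is in $\mathsf{GC}^+$ by Theorem 5.

For the second assertion, let $\Sigma$ contain $p\succsim\neg p$ and $\neg(p\succsim\top)$. For each $n\ge2$, using fresh variables, add $\Box(\text{exactly one of }q_{n,1},\dots,q_{n,n})$ and all the comparisons $q_{n,i}\succsim q_{n,j}$. Any finite subset of $\Sigma$ is satisfied in a single cluster of size $n!$, for large enough $n$.

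Suppose $\Sigma$ has a model, and fix injections witnessing $p\succsim\neg p$ and each $q_{n,i}\succsim q_{n,j}$. Join each state of $W_\succeq$ to its images under these countably many injections. Each connected component $K$ of the resulting graph is countable.

For every $n$, each state of $K$ has at least $n$ states of $K$ above it, one in each cell of the $n$th partition. So it has infinitely many. Applying the injection for $p\succsim\neg p$ where necessary, it has infinitely many $p$-states of $K$ above it. Choosing images one at a time gives $K\cap[\![p]\!]\trianglerighteq K$. Taking the union over all components gives $p\succsim\top$, a contradiction. ∎

## Complexity of $\mathsf{GC}$ and $\mathsf{GC}^+$

By Theorems 1 and 6, a consistent formula need not have a finite preferential model. We therefore use solutions as witnesses of consistency. The set $\Omega$ may be exponentially large, so we first show that each move needs few colors.

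**Lemma 8.** Let $d=|T|+|N|$. Any move from $(T,N)$ can be replaced by one that deletes the same pair and whose set $Z$, or whose support, has at most $d+d^2$ elements.

*Proof.* For (M2), keep one element from each nonempty set $Z\cap E_t$.

For the other moves we may use rational weights and clear denominators afterward. Let $v(a)\in\{-1,0,1\}^d$ list the values at $a\in\Omega$ of the vectors in $T$ and $N$. The inequalities required of a weight $\mu$ depend only on the sum $\sum_a\mu(a)v(a)$. By Carathéodory's theorem for cones, a nonnegative combination of vectors in $\mathbb Q^d$ is a nonnegative combination of at most $d$ of them. This handles (M1).

For (M3), let $Z$ be the common support. Choose $Z_0\subseteq Z$ with $|Z_0|\le d$ whose vectors span all the $v(a)$ for $a\in Z$. For each $u$, leave $\mu_u$ unchanged on $Z_0$, and use Carathéodory's theorem to reduce its support in $Z\setminus Z_0$ to at most $d$ elements without changing the sum. The union $Z'$ of the new supports has at most $d+d^2$ elements.

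Now add a small rational $\varepsilon>0$ to each weight at each point of $Z'\setminus Z_0$, and restore the sums by adjusting the values on $Z_0$. For small enough $\varepsilon$ those values stay positive. All the weights then have support exactly $Z'$. ∎

**Theorem 7.** For each of $\mathsf{GC}$ and $\mathsf{GC}^+$, deciding consistency is NP-complete.

*Proof.* A comparison-free formula is consistent iff it is propositionally satisfiable, which gives NP-hardness.

By soundness and the proof of Theorem 5, $\theta$ is $\mathsf{GC}^+$-consistent iff for some $\sigma$ the formula $\theta^\sigma$ is satisfiable and the associated $(T,N)$ has a solution. The criterion for $\mathsf{GC}$ is the same, except that each $(T,\{u\})$ with $u\in N$ must have a solution.

Guess $\sigma$, an assignment satisfying $\theta^\sigma$, and an outline of the required solutions. For each move, the outline gives its type, the deleted pair, and a set of truth assignments as in Lemma 8. There are polynomially many moves, so the guess has polynomial size.

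A move (M2) can be checked directly. For (M1) and (M3), scaling lets us require the weights to be at least 1 on the guessed support, and each strict inequality to hold with a gap of at least 1. The existence of such weights is then a linear feasibility problem of polynomial size, which is decidable in polynomial time. ∎

## Discussion

The agreement between preferential and measure-based reasoning extends to infinite state spaces, provided that measures may be infinite and are consulted in order. The proof of Lemma 6 explains both features. An infinite cluster acts as an infinite measure. A descending sequence of finite clusters acts as a finite measure whose strict verdicts take priority over any countable structure beneath it.

The role of totality depends on the size of the space. It adds no valid principles for finite models, and none once models of size $\aleph_1$ are allowed. For countable models it adds exactly the schemas $(\mathbf G_\ell)$, with consequences such as (3). A semantics for "at least as likely as" that totally ranks countably many worlds is therefore committed to inferences that disappear if either assumption is dropped.
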